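# Non-Preemptive Open Shop Scheduling Below the Factor Two, with and without Speed Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study open shops with $n$ jobs and $m$ processors in which operations may not be interrupted. We prove that there is an absolute constant $\delta>0$ such that every instance has a schedule of length at most $2-\delta$ times the largest load of a job or a processor. A randomized algorithm finds this schedule in expected polynomial time. This improves on the classical factor 2 when $m$ is part of the input.

For speed scaling with power $s^\alpha$, $\alpha>1$, any feasible solution of the convex program for the preemptive problem can therefore be made non-preemptive, with the same deadline, at an energy factor $(2-\delta)^{\alpha-1}$. The constant $\delta$ given by the proof is extremely small.

## I. INTRODUCTION

Energy minimization in an open shop has two parts: choosing the speeds, and placing the operations in time. When preemption is free, the second part costs nothing. Gonzalez and Sahni [9] showed that a deadline can then be met whenever no job and no processor is overloaded. The problem thus becomes a convex program. A primal-dual algorithm for this program is given in [1], and its convergence near the optimum for $m\ne n$ is analysed by Lennerstad [11]. A polynomial time method based on convex cost flows is given in [3].

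We ask what these speeds are worth when operations cannot be interrupted. The standard answer is to schedule greedily and double all speeds, which multiplies the energy by $2^{\alpha-1}$. The factor 2 comes from the fixed-speed problem $O\|C_{\max}$, where it has been a barrier since 1982.

**Related work.** A schedule is *dense* if no operation waits while its job and its processor are both idle. Racsmány observed that dense schedules are within a factor 2 of the largest load, see [4]. Chen and Strusevich [6] conjectured that their worst-case ratio to the optimum is $2-1/m$, and a proof appears in the recent preprint [16]. There is an approximation scheme for fixed $m$ [14]. The optimum can also be found when the largest processor load exceeds the longest operation by a sufficient factor depending on $m$, see [4] and [7].

For unrestricted $m$, ratios below $5/4$ are NP-hard [15], and the preprint [17] gives the lower bound $4/3$. Obtaining a ratio $2-\delta$ is among the open problems of Schuurman and Woeginger [13]. We know of no earlier algorithm with such a ratio. The method of computing durations from a convex program and then applying a fixed-speed algorithm is taken from [2].

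**Problem formulation.** Job $J_j$ has at most one operation $O_{ij}$ on processor $M_i$, with work $w_{ij}$. Two operations may not overlap in time if they share a job or a processor. Each operation must run in a single interval. At speed $s_{ij}$ it takes time $p_{ij}=w_{ij}/s_{ij}$ and uses energy $w_{ij}s_{ij}^{\alpha-1}$. In the energy problem, all operations must finish by a deadline $d$. In the fixed-speed problem, the $p_{ij}$ are given and the length of the schedule is minimized.

**Contribution of this paper.** Theorem 1 replaces the factor 2 by $2-\delta$, where $\delta$ is independent of $m$, $n$, $\alpha$ and the works. The bound is relative to the largest load, so it also bounds the gain from preemption. The algorithm plans a short period at each end of the schedule and is greedy in between.

## II. THE CONVEX PROBLEM AND THE DENSE RULE

### A. The convex problem

In terms of durations, the preemptive energy problem of [1] and [11] is

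$$\min\sum_{i,j}w_{ij}^{\alpha}p_{ij}^{1-\alpha}\quad\text{subject to}\quad\sum_j p_{ij}\le d,\quad \sum_i p_{ij}\le d,\quad p_{ij}>0, \tag{1}$$

where only operations of positive work are included. Its optimal value $E^*$ is a lower bound on the energy of every non-preemptive schedule.

### B. The load graph and the dense rule

Given durations, form the simple bipartite graph whose vertices are the jobs and the processors, and whose edges are the operations. The edge $e=uv$ has *length* $p_e=p_{uv}$. The *load* of a vertex in a set of edges is the total length of its edges in that set. A vertex is *busy* while one of its edges runs.

Suppose that all loads are at most 1. While $uv$ waits in a dense schedule, $u$ or $v$ is busy. Hence $uv$ finishes by time $2-p_{uv}$. To improve this for a short edge, we must either run it early or keep its two endpoints busy simultaneously for some time.

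### C. Rounding tools

We use four standard facts. The first three have polynomial time algorithms.

**(R1)** By König's theorem, a bipartite graph of maximum degree $\Lambda$ splits into $\Lambda$ matchings.

**(R2)** Give the edges of a bipartite graph weights in $[0,1]$. By integrality of flows, there is a subgraph in which the degree of each vertex is its total weight, rounded up or down.

**(R3)** Give weights $y_e\in[0,1]$ to edges of length at most $\theta$. By the Beck–Fiala rounding theorem [5], there is a subgraph in which the load of each $v$ differs from $\sum_{e\ni v}y_ep_e$ by at most $2\theta$.

**(R4)** Consider finitely many events $F$ determined by independent variables. Suppose that numbers $y_F\in(0,1)$ satisfy $\Pr(F)\le y_F\prod(1-y_{F'})$, where the product is over the other events that share a variable with $F$. Then some outcome avoids all the events. The algorithm of Moser and Tardos [12] finds one with at most $\sum y_F/(1-y_F)$ expected resamplings.

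## III. MAIN RESULTS

**Theorem 1:** There is an absolute constant $\delta>0$ with the following properties.

(a) Every open shop with largest load $L$ has a non-preemptive schedule of length at most $(2-\delta)L$.

(b) For every $\alpha>1$ and every feasible solution of (1) with energy $E$, there is a non-preemptive schedule that meets the deadline $d$ with energy at most $(2-\delta)^{\alpha-1}E$.

Given the durations, a randomized algorithm constructs these schedules in expected polynomial time. Its output always satisfies the stated bounds.

For fixed $\alpha$ and $\varepsilon>0$, solving (1) accurately enough by [3] gives a $(2-\delta+\varepsilon)^{\alpha-1}$-approximation for the non-preemptive energy problem.

Section III-A proves two auxiliary lemmas. Section III-B reduces the theorem to planning two windows of a small length $W$, one at each end of the schedule. Sections III-C to III-E construct them so that every vertex is busy for about $W$ or more in total. Vertices with many short edges receive additional work. The very short edges between the remaining vertices are completed inside the windows. Section III-F shows that this covers every edge, and Section III-G concludes the proof.

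### A. Concentration and short operations

The first lemma has no dependence on the number of sums. Its proof follows the idea of Harvey [10] of grouping coefficients by size before applying the local lemma.

**Lemma 2:** Let $0<\varepsilon\le1/16$, and let $U_k$ be finitely many independent variables. Let $X_{ik}$ be a function of $U_k$ with values in an interval of length $a_{ik}$. Suppose that

$$\sum_k a_{ik}\le1\ \text{ for all } i,\qquad \sum_i a_{ik}^2\le\varepsilon^{10}\ \text{ for all } k.$$

Then some outcome satisfies $|\sum_k(X_{ik}-\mathbb EX_{ik})|\le\varepsilon$ for all $i$.

*Proof.* For each $i$ and each integer $r\ge0$, put $b=\varepsilon^52^{-r}$ and consider the indices $k$ with $b/2<a_{ik}\le b$. Suppose that there are $N\ge1$ of them, and let $\sigma\ge Nb/2$ be the sum of their coefficients. The bad event for $(i,r)$ is that their total deviation exceeds

$$t=\varepsilon\sigma/2+\varepsilon2^{-r/2}/8$$

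in absolute value. By Hoeffding's inequality, its probability is at most

$$2\exp\left(-\frac{2t^2}{b\sigma}\right)\le2\exp\left(-b^{-1/2}-\frac{\varepsilon^2N}{4}\right)\le\frac{b^2}{4}\,e^{-\varepsilon^2N/4}.$$

Assign it the number $y=b^2/4$, which is less than $a_{ik}^2$ for each of its indices $k$. The numbers of all events involving a given variable then sum to at most $\varepsilon^{10}$. The product in (R4) is therefore at least $e^{-2N\varepsilon^{10}}\ge e^{-\varepsilon^2N/4}$, and all bad events can be avoided. For each $i$, the thresholds $t$ sum to less than $\varepsilon$. ∎

In every application below, (R4) finds the outcome in expected polynomial time.

**Lemma 3:** Let $K\ge1000$ be an integer. If all loads are at most $L$ and all lengths are at most $K^{-80}L$, then a non-preemptive schedule of length at most $(1+6/K)L$ can be found in expected polynomial time.

*Proof.* Take $L=1$. If $K$ is at least the number of edges, run them one after another. Otherwise we use the statement for $K^2$ recursively.

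The edges of length at most $K^{-166}$ form one class. Divide the others into classes within which lengths differ by a factor of at most $1+1/K$. There are at most $K^2$ classes. Let $h_j(v)$ be the load of $v$ in class $j$, and put

$$q_j(v)=\lfloor K^3h_j(v)\rfloor+1,\qquad Q=K^3+K^2.$$

Each vertex gives disjoint sets of $q_j(v)$ residues modulo $Q$ to its classes. It then applies an independent, uniformly random cyclic shift.

Create a time slot for each pair $(a,b)$ of residues. In this slot, processors use their class at $a$ and jobs use their class at $b$. An edge $uv$ of class $j$ is eligible when both endpoints use $j$. This happens in exactly $q_j(u)q_j(v)$ slots. Spread its length evenly over these slots.

If processor $u$ uses class $j$ in slot $(a,b)$, its fractional load there is

$$\sum_{uv\text{ in class }j}\frac{p_{uv}\,\mathbf 1[v\text{ uses }j\text{ at }b]}{q_j(u)q_j(v)}.$$

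This sum has expectation $h_j(u)/(q_j(u)Q)\le K^{-6}$. Apply Lemma 2, with $\varepsilon=K^{-7}$ and coefficients $p_{uv}$, to these sums for all $(u,j,b)$ and to the corresponding sums for jobs. The squared coefficients of one variable total at most $QK^{-80}\le\varepsilon^{10}$.

Next let each edge choose an eligible slot uniformly, and apply Lemma 2 to the loads in the slots. Now the squares total at most $2Q^2K^{-160}\le\varepsilon^{10}$. We obtain an assignment in which all loads in all slots are at most $L'=K^{-6}(1+2/K)$.

Within a slot, different classes have disjoint vertex sets and can run simultaneously. By (R1), each class of nearly equal lengths takes time at most $(1+1/K)L'$. The remaining class has lengths at most $(K^2)^{-80}L'$, so it takes at most $(1+6/K^2)L'$ by recursion. The total length is at most

$$Q^2(1+1/K)L'=(1+1/K)^3(1+2/K)\le1+6/K.$$

The recursive calls at any one depth have disjoint edge sets, and $K$ is squared at each depth. The running time is therefore polynomial. ∎

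### B. Openings and margins

From now on every load is exactly 1. This is justified in Section III-G. Let $0<\delta\le W\le1/10$.

An *opening* is a non-preemptive schedule of some of the edges in which every edge starts in $[0,W)$. Edges may finish after $W$. Consider two openings with disjoint edge sets, and call the interval $[0,W]$ of opening $k$ *window $k$*. Let $B(v)$ be the total busy time of $v$ in the two windows. An edge $uv$ used in neither opening has *margin*

$$B(u)+B(v)+p_{uv}-2W. \tag{2}$$

**Lemma 4:** If every unused edge has margin greater than $\delta$, then there is a non-preemptive schedule of length at most $H=2-\delta$.

*Proof.* Run opening 1 forwards from time 0, and opening 2 backwards from time $H$. They do not collide, since at each vertex their two spans total at most $1+2W\le H$. Let $b_v$ be the larger of $W$ and the last completion time of $v$ in opening 2.

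From time $W$ onwards, greedily start any unused edge $uv$ whose endpoints are idle and which would finish by $H-\max(b_u,b_v)$. Suppose that $uv$ is never started. Then at every time from $W$ to $H-\max(b_u,b_v)-p_{uv}$, one of $u,v$ is busy. This work does not include $uv$, the work inside the windows, or the work of opening 2 beyond its window. Hence

$$H-\max(b_u,b_v)-p_{uv}-W\le\sum_{x\in\{u,v\}}\bigl(1-p_{uv}-B(x)-(b_x-W)\bigr).$$

The right side is non-negative, so this also holds when the time interval is empty. Since $\min(b_u,b_v)\ge W$, the margin of $uv$ is at most $\delta$, a contradiction. ∎

**Theorem 5:** There are absolute constants $0<\delta\le W\le 1/10$ such that every instance with all loads equal to 1 has two edge-disjoint openings in which all unused edges have margin greater than $\delta$.

The proof occupies the next four subsections.

### C. Prices, levels and modes

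First fix

$$\nu=10^{-3},\quad \kappa_0=\nu/50,\quad \eta=\kappa_0/8000,\quad C=10^{63},\quad \Gamma=3^{8C}.$$

Next choose a rational $\rho>0$ sufficiently small in terms of these numbers. Last, choose a rational $W>0$ sufficiently small in terms of $\rho$. Neither choice depends on the instance. Put

$$\theta=\rho W,\qquad T=\theta/10,\qquad T_i=T(2\Gamma)^{-i}\quad(0\le i\le2C),$$

$$\delta=T_{2C}/(4\Gamma),\qquad \xi=\delta/W.$$

Note that $\xi$ does not depend on $W$, and that $T+\delta\le\theta/5$. An edge is *fine* if $p_e\le\theta$, *medium* if $\theta<p_e<W$, and *long* if $p_e\ge W$.

**A reserve of fine edges.** Apply (R3) to the fine edges with $y_e=W/200$. Extend the result to a maximal set $G_0$ of fine edges with all loads at most $W/100$. Let $\ell(v)$ be the load of $v$ in $G_0$. Call $v$ *rich* if $\ell(v)\ge\kappa_0W/400$. For small $\rho$ we have:

**(P1)** Every vertex with load at least $\kappa_0$ in fine edges is rich.

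**(P2)** Every fine edge outside $G_0$ has a rich endpoint.

Indeed, in the first case $\ell(v)\ge\kappa_0W/200-2\theta$. In the second, maximality gives an endpoint with $\ell(v)>W/100-\theta$.

**Lemma 6:** There are numbers $g(v)\ge0$ such that the *prices* $\pi_{uv}=\max(p_{uv},g(u),g(v))$ satisfy

$$\sum_{e\in G_0,\ e\ni v}\frac{p_e}{\pi_e}\le C\quad\text{for all }v,\text{ with equality if }g(v)>0. \tag{3}$$

*Proof.* Start with all $g(v)=1$ and lower them together towards zero. Freeze $g(v)$ when the sum at $v$ reaches $C$. After that, the prices at $v$ do not change, since all values still moving are at most $g(v)$. Between consecutive edge lengths and freezing points, each sum is affine in the reciprocal of the moving value. The process is therefore computable in polynomial time. ∎

**Levels.** Call $e\in G_0$ *critical* if $\pi_e=p_e$. By (3), each vertex has at most $C$ critical edges. Level $i$ is *forbidden* at $v$ if some critical edge at $v$ has length in $(T_i/\Gamma,\,2T_i)$. These intervals are disjoint, so at most $C$ levels are forbidden at each vertex. Give every medium or long edge one of the $2C+1$ levels that is forbidden at neither endpoint.

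**Modes.** All fine edges form one mode. Two medium edges have the same mode if they have the same level and their lengths lie in the same interval

$$\bigl(W(1-\xi)^{j+1},\ W(1-\xi)^j\bigr],\qquad j=0,1,\dots$$

The number $J$ of possible modes does not depend on $W$. Put $\kappa=\kappa_0/J$.

Let $h_\mu(v)$ be the load of $v$ in mode $\mu$, and let $h(v)=\sum_\mu h_\mu(v)$. Call $v$ a *hub* if $h(v)\ge1/20$. A medium mode is *strong* at $v$ if $v$ is a hub and $h_\mu(v)\ge\kappa$. The fine mode is strong at $v$ if $v$ is a hub and its fine load is at least $\kappa_0$.

Let $h^*(v)$ be the load of a hub in its strong modes. Then $h^*(v)\ge h(v)-2\kappa_0$, which gives

$$h^*(v)\ge1/25,\qquad 1\le h(v)/h^*(v)\le1+\nu. \tag{4}$$

Finally put $t_\mu(v)=20\nu$ if $\mu$ is strong at $v$, and $t_\mu(v)=1$ otherwise. Define

$$r_\mu(v)=10\,t_\mu(v)h_\mu(v)+\frac1{2J},\qquad \bar h_\mu(v)=\max(h_\mu(v),\kappa).$$

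We have $\sum_\mu r_\mu(v)\le1$. For a non-hub this follows from $h(v)<1/20$. For a hub it follows from $10(20\nu+2\kappa_0)<1/2$.

### D. States and labels

In each window a vertex will have one of three states. A *long* vertex runs one long edge. A *regular* vertex runs a sequence of edges of one mode. A *spare* vertex is available as a partner for regular vertices in one third of the window, called its *shift*.

The states must be well distributed with respect to the following family $\mathcal A$ of vectors on the vertices. Unspecified entries are zero.

1. For each $u$ with $g(u)>0$: $a(v)=p_{uv}/(C\pi_{uv})$ for $uv\in G_0$.
2. For each rich $u$: $a(v)=p_{uv}/\ell(u)$ for $uv\in G_0$.
3. For each $u$ and $\mu$: $a(v)=p_{uv}/(25h^*(v)\bar h_\mu(u))$ for the edges $uv$ of mode $\mu$ such that $\mu$ is strong at $v$.
4. For each $u$ and $\mu$: $a(v)=p_{uv}t_\mu(v)/\bar h_\mu(u)$ for the edges $uv$ of mode $\mu$.

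Each vector has sum at most 1, with equality in the first two families. For a fixed $v$, bound the sum of squares in each family by the largest entry times the sum of the entries. Using (3) for the first family, we get

$$\sum_{a\in\mathcal A}a(v)^2\le\frac1C+\frac{1600\rho}{\kappa_0^2}+\frac{2W}{\kappa^2}\le10^{-62}. \tag{5}$$

**Lemma 7:** States and shifts can be assigned so that:

- the long vertices of each window are exactly the endpoints of a matching of long edges, and the two matchings are edge-disjoint;
- only hubs are regular, and no vertex is spare in both windows;
- for every $a\in\mathcal A$, window $k$ and shift $i\in\{1,2,3\}$,

$$\Bigl|\sum_{v\text{ regular in }k}a(v)-\frac23\sum_{v\text{ hub}}a(v)h(v)\Bigr|\le10^{-5}, \tag{6}$$

$$\sum_{v\text{ spare in }k\text{ with shift }i}a(v)\ \ge\ \frac19\sum_va(v)-10^{-5}. \tag{7}$$

*Proof.* Give each long edge the weight $\min(1,4p_e/3)$. Attach two auxiliary leaves to each hub $v$, by edges of weight $2h(v)/3$. Let $y(v)$ be the total weight at an original vertex $v$, and let $s(v)$ be the weight of its auxiliary edges.

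Initially $y(v)\le4/3$. Also $y(v)\ge1$, since either some edge at $v$ has weight 1, or $y(v)\ge\frac43\cdot\frac{19}{20}$. Put $\varepsilon=10^{-6}$. Round all weights up to dyadic numbers, increasing each $y(v)$ by at most $\varepsilon$.

We remove one binary digit at a time by rounding along alternating paths, as in dependent rounding [8]. Suppose that all weights are multiples of $2^{-j}$, where $j\ge1$. Split the edges whose weights are odd multiples into even cycles and paths, with each vertex the end of at most one path. Along each path or cycle, alternately add and subtract $2^{-j}$, with an independent random initial sign.

The weights stay in $[0,1]$ and become multiples of $2^{1-j}$. A total $y(v)$ changes only if it is an odd multiple of $2^{-j}$, so it stays in $[1,2]$.

For $a\in\mathcal A$, consider the changes of $\sum a(v)y(v)$ and $\sum a(v)s(v)$, divided by $4\cdot2^{-j}$. They have mean zero, and only the ends of paths contribute. Identify each leaf with its hub. The contribution of a path with ends $v,v'$ then lies in an interval of length at most $(a(v)+a(v'))/2$.

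Each vertex contributes at most once to the first sum and at most twice to the second. Together with (5), this verifies the hypotheses of Lemma 2. We may thus choose the signs so that both sums change by at most $4\varepsilon2^{-j}$. Including the initial rounding, their total changes are at most $5\varepsilon$.

At the end we have a subgraph in which every original vertex has degree 1 or 2. Its components are paths and even cycles. Each component independently chooses one of its two proper edge colourings with colours 1 and 2. It also chooses a uniform shift for each of its original vertices of degree 1. A vertex is long, regular or spare in window $k$ according as its edge of colour $k$ is long, auxiliary or absent.

In terms of the final weights, $v$ is regular in window $k$ with probability $s(v)/2$. It is spare in $k$ with shift $i$ with probability $(2-y(v))/6$. At most two vertices of a component can be regular or spare. Apply Lemma 2 to the eight sums in (6) and (7) for each $a$. By (5), the squared coefficients of one component total at most $32\cdot10^{-62}\le\varepsilon^{10}$. The accumulated error is at most $5\varepsilon/2+\varepsilon<10^{-5}$. ∎

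Fix these states. Each hub will be labelled with a *main mode*, which is strong at that hub. Each vertex will also receive at most one *spare mode*.

For a window $k$ and a mode $\mu$, let $A$ be the set of vertices regular in $k$ with main mode $\mu$. Let $S_i$ be the set of vertices spare in $k$ with spare mode $\mu$ and shift $i$.

**Lemma 8:** The labels can be chosen so that the following holds for all $k,\mu,i$. Delete any set of edges with all loads at most $5W$. Then the remaining edges of mode $\mu$ that join $A$ to $A\cup S_i$ have weights

$$0\le z_e\le10p_e/\kappa^2$$

whose total is exactly 1 at each vertex of $A$, and at most 1 at each vertex of $S_i$.

*Proof.* Choose the labels independently. A hub takes a strong mode $\mu$ as its main mode with probability $h_\mu(v)/h^*(v)$. A vertex takes $\mu$ as its spare mode with probability $r_\mu(v)$.

All sums below are over edges $uv$ of mode $\mu$. For every vertex $u$ define

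$$Y(u)=\sum_{v\in A}\frac{p_{uv}}{h_\mu(v)},\qquad Z_i(u)=\sum_{v\in S_i}\frac{p_{uv}t_\mu(v)}{r_\mu(v)}.$$

Let $\omega(u)$ be the total length of those edges $uv$ for which $\mu$ is not strong at $v$.

The expectation of $Y(u)$ is $25\bar h_\mu(u)$ times the sum over regular vertices in (6), for the vector of family 3. The expectation of $Z_i(u)$ is $\bar h_\mu(u)$ times the left side of (7), for the vector of family 4.

Each term of $\kappa Y(u)$ and $\kappa Z_i(u)$ lies in $[0,p_{uv}]$. The squared coefficients of the labels of one vertex total at most $8W$. For small $W$, Lemma 2 with $\varepsilon=\nu\kappa^2/2$ therefore brings all $Y(u)$ and $Z_i(u)$ within $\nu\kappa/2$ of their expectations. Using (4), we obtain

$$\tfrac23\bigl(h_\mu(u)-\omega(u)\bigr)-\nu\bar h_\mu(u)\le Y(u)\le\tfrac23(1+\nu)h_\mu(u)+\nu\bar h_\mu(u), \tag{8}$$

$$Z_i(u)\ge\tfrac19\bigl(\omega(u)+20\nu(h_\mu(u)-\omega(u))\bigr)-\nu\bar h_\mu(u). \tag{9}$$

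For $u\in A$ we have $\bar h_\mu(u)=h_\mu(u)$. Write $x=\omega(u)/h_\mu(u)$, and provisionally set

$$z_{uv}=\frac{3(1-3\nu)\,p_{uv}}{2h_\mu(u)h_\mu(v)}\quad(v\in A),\qquad z_{uv}=\frac{10\,p_{uv}t_\mu(v)}{h_\mu(u)r_\mu(v)}\quad(v\in S_i).$$

These weights are at most $10p_{uv}/\kappa^2$. By (8), the weight from $u$ to $A$ lies between $1-x-5\nu$ and 1. By (9), the weight from $u$ to $S_i$ is at least

$$\tfrac{10}{9}\bigl(x+20\nu(1-x)\bigr)-10\nu\ge x+10\nu.$$

The total at a vertex $v\in S_i$ is $10t_\mu(v)Y(v)/r_\mu(v)$. This is at most 1, because (8) gives $Y(v)\le h_\mu(v)+\nu\kappa$, and $10\nu\kappa\le1/(2J)$.

The deletion removes weight at most $50W/\kappa^2\le\nu$ at each vertex. Thus $u$ still has total weight at least 1, of which at most 1 goes to $A$. Scale down its edges to $S_i$ until the total is exactly 1. ∎

### E. Construction of the openings

Shift $i$ is the interval $[(i-1)W/3,\,iW/3)$. Whenever we use Lemma 8, we delete $G_0$ and all fine or medium edges already placed. Within each opening, these placed edges run inside $[0,2W]$. The deleted loads are therefore at most $5W$, and no edge is used twice.

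**Step 1: long edges.** In opening 1, start each edge of the long matching at the time $T_j$ of its level $j$. In opening 2, start each edge of the long matching at time 0.

**Step 2: medium modes.** Consider a mode of level $j$ with lengths in $((1-\xi)q,\,q]$. Use consecutive rounds of length $q$. They begin at $T_j$ in opening 1 and at 0 in opening 2, and continue as long as they start before $W$.

Suppose that $\Lambda$ rounds start in shift $i$. Since $\Lambda\le1/\rho+1$, the weights of Lemma 8 satisfy $\Lambda z_e\le1$ for small $W$. By (R2) and (R1), there are $\Lambda$ disjoint matchings inside $A\cup S_i$, each covering $A$. Start one at the beginning of each of these rounds. Between the start of the first round and time $W$, every vertex of $A$ is idle for at most $\xi W=\delta$.

**Step 3: the fine mode.** Put $L_0=(1-\eta/2)W/3$. For each window and shift, apply (R3) with $y_e=L_0z_e/p_e$, which is at most 1 for small $W$. The selected edges have all loads at most $L_0+2\theta$, and load at least $L_0-2\theta$ at each vertex of $A$.

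For small $\rho$, Lemma 3 with $K=\lceil24/\eta\rceil$ schedules these edges in time at most $W/3-\theta$. Run this schedule inside the shift, beginning $\theta$ after its start. Each vertex of $A$ is then busy for at least $3(L_0-2\theta)\ge(1-\eta)W$ in the window.

**Step 4: additional work for spares.** In each window, let *slot $i$* be the interval of length $W/50$ that begins at the midpoint of shift $i$. Call a spare vertex *blocked* if an edge already placed at it overlaps a slot other than that of its own shift.

Such an edge starts in the vertex's own shift and runs to the middle of a later one. A blocked vertex is therefore busy for at least $W/6$ during $[W/3,W]$. A spare with shift 3 is never blocked.

Take every edge of $G_0$ whose endpoints are unblocked spares of the same window. Assign it to a slot of that window that belongs to neither endpoint's shift. The loads in $G_0$ are at most $W/100$, so the dense rule schedules the assigned edges within each slot.

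**Step 5: the beginning of opening 1.** Every edge placed so far in opening 1 starts either by time $T$, or at time $\theta$ or later. If $v$ has an edge that starts by time $T$, let $f(v)$ be its starting time. Otherwise put $f(v)=\infty$. When $f(v)$ is finite, this edge is longer than $\theta$, and $f(v)$ is the time of a level not forbidden at $v$.

During $[0,T]$, greedily schedule the unused edges of $G_0$. Start $e=uv$ at time $t$ whenever both endpoints are idle and

$$t\ge\pi_e/4,\qquad t+p_e\le\min(f(u),f(v)). \tag{10}$$

Such an edge has $p_e\le\pi_e\le4T$, so it finishes by $5T<\theta$. Together with (10), this shows that Step 5 conflicts with no edge placed earlier.

### F. Margin analysis

**Lemma 9:** Let $e=uv\in G_0$ be unused after Step 5, and suppose that $f=\min(f(u),f(v))$ is finite. Then $\pi_e>f/\Gamma$. The time in $[0,f]$ during which both $u$ and $v$ are idle is at most $\pi_e/4+p_e$.

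*Proof.* At every time in $[\pi_e/4,\,f-p_e]$, condition (10) holds. Since $e$ was not started, some other edge of Step 5 was running at $u$ or $v$. This proves the second statement.

If this interval has no interior, then $f\le5\pi_e/4$ and the first statement follows. Otherwise, integrate $1/t$ over it. An edge $e'$ of Step 5 starts no earlier than $\pi_{e'}/4$, so it contributes at most $4p_{e'}/\pi_{e'}$. Summing at $u$ and $v$, and using (3), gives

$$\ln\frac{f-p_e}{\pi_e/4}\le8C.$$

Hence $f\le\pi_e(1+\exp(8C)/4)<\Gamma\pi_e$. ∎

*Proof of Theorem 5.* If $v$ is spare in some window, let $X(v)$ be its busy time during $[W/6,W]$ in that window. Then $X(v)$ is at least the total length of its $G_0$-edges to spares of that window with shift 3. If $v$ is unblocked, Step 4 runs all these edges. If $v$ is blocked, then $X(v)\ge W/6>\ell(v)$.

Applying (7) to families 1 and 2 now gives

$$X(v)\ge Cg(v)/10\ge3g(v),\qquad X(v)\ge\ell(v)/10\ge2\eta W\ \text{ if }v\text{ is rich}. \tag{11}$$

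Call a vertex *safe* if it is rich, blocked, or spare in neither window. In a window where a vertex is long or regular, it is busy for at least $(1-\eta)W$. Thus every safe vertex satisfies

$$B(v)\ge(1+\eta)W\ge W+\theta.$$

By (P1), an unsafe vertex is never regular in the fine mode. In one window it is therefore long, or regular in a medium mode, and

$$B(v)\ge W-T-\delta\ge W-\theta/5.$$

Let $e=uv$ be unused. If it has a safe endpoint, or if $p_e>\theta$, these bounds make its margin at least $3\theta/5>\delta$.

It remains to consider a fine edge with two unsafe endpoints. By (P2), it belongs to $G_0$. Its endpoints are spare in different windows, since otherwise Step 4 would have used it. Say that $u$ is spare in window 1 and $v$ in window 2. Then $f(v)$ is finite.

Let $\lambda$ be the time in $[0,f(v)]$ during which both endpoints are idle in opening 1. We count the following disjoint contributions to $B(u)+B(v)$:

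- at least $f(v)-\lambda$ from the two vertices during $[0,f(v)]$ in window 1;
- at least $W-f(v)-\delta$ from $v$ in the rest of window 1;
- at least $W-\delta$ from $u$ in window 2;
- the additional times $X(u)$ and $X(v)$.

By (2), the margin of $e$ is at least

$$p_e+X(u)+X(v)-\lambda-2\delta. \tag{12}$$

Put $f=\min(f(u),f(v))$. If $f<f(v)$, then $u$ is busy throughout $[f,f(v)]$. So all the time counted by $\lambda$ lies in $[0,f]$, and Lemma 9 gives

$$\lambda\le\min(f,\ \pi_e/4+p_e),\qquad \pi_e>f/\Gamma\ge4\delta.$$

Suppose first that $e$ is critical. The level of $f$ is not forbidden at an endpoint that attains the minimum. Since $p_e=\pi_e>f/\Gamma$, we must have $p_e\ge2f$. Then (12) is at least $f-2\delta>\delta$.

If $e$ is not critical, then $\pi_e$ equals $g(u)$ or $g(v)$. By (11), $X(u)+X(v)\ge3\pi_e$. Then (12) is at least $2\pi_e-2\delta>\delta$. ∎

### G. Proof of Theorem 1

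Scale time so that $L=1$. Add a copy of the graph with the roles of jobs and processors exchanged. Join each vertex of load $x<1$ to its copy by an edge of length $1-x$. The new graph is simple and bipartite, and all its loads equal 1.

Theorem 5 and Lemma 4 give a schedule of length at most $2-\delta$. Removing the added edges proves (a).

For (b), apply (a) to the given durations, whose loads are at most $d$. Then multiply every speed by $2-\delta$ and compress the schedule accordingly. It ends by time $d$, and the energy of each operation is multiplied by $(2-\delta)^{\alpha-1}$.

It remains to check the running time. All parameters of Section III-C are absolute constants. Lemma 7 needs a logarithmic number of binary digits. Every use of Lemma 2 involves polynomially many variables and events, with explicitly computable expectations, and needs polynomially many resamplings in expectation by (R4). The greedy rules have to be examined only at release and completion times. All other steps are polynomial by (R1)–(R3) and Lemmas 3 and 6. ∎

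## IV. CONCLUSIONS

The factor 2 is not the limit for non-preemptive open shop scheduling, either as an approximation ratio for randomized algorithms or as a bound on the gain from preemption. In the speed-scaling model, the least energy of a non-preemptive schedule lies between $E^*$ and $(2-\delta)^{\alpha-1}E^*$. The conversion needs only feasible durations, and it makes no distinction between $m=n$ and $m\ne n$.

The value of $\delta$ obtained here is far too small to matter in practice. The whole gain comes from two short windows, and the separation of the levels $T_i$ makes it smaller still. A substantial improvement of the constant remains open.
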